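# On Selection Criteria for Neighbor-Joining without Symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bryant showed that the selection criterion of Neighbor-Joining (NJ) is the only one that is linear, consistent and permutation equivariant. We ask what remains when equivariance is dropped, so that taxa may be treated unequally. For twelve or more taxa, we show that every linear consistent criterion determines a real weight for each taxon. Up to a term common to all pairs, it scores two neighbors by the weighted sum of distances from their common vertex to the taxa. Any pair exempt from this rule contains one of a fixed set of at most six taxa. Every choice of positive weights occurs. If the criterion also has the optimal safety radius 1/2, then either it is equivalent to the NJ criterion, or there is an outgroup taxon and, on the pairs avoiding it, the criterion is a mixture of the NJ criterion and the Farris transform. We determine exactly which mixtures occur.

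## 1 Introduction

Each step of the Neighbor-Joining (NJ) method (Saitou and Nei, 1987; Studier and Keppler, 1988) amalgamates a pair $x,y$ minimizing

$$Q_\delta(x,y)=\delta_{xy}-\frac1{n-2}\sum_z(\delta_{xz}+\delta_{yz}),$$

where $\delta$ is the input dissimilarity on $n$ taxa. Charleston et al. (1993) showed that no other coefficient can replace $1/(n-2)$. Bryant (2005) went much further: every criterion that is linear, consistent and permutation equivariant ranks pairs as $Q$ does.

Equivariance is the assumption least suited to the way the criterion is used. After the first amalgamation the objects are no longer alike. They stand for clusters of different sizes, and their distances have different variances. UNJ and BioNJ (Gascuel, 1997a,b) exploit this in the reduction step, but keep $Q$ for selection. Weighbor (Bruno et al., 2000) changes the selection step, at the price of linearity. To show that equivariance cannot simply be omitted, Bryant points to the criterion

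$$F^v_\delta(x,y)=\delta_{xy}-\delta_{xv}-\delta_{yv}$$

of Farris et al. (1970), in which $v$ is a fixed outgroup. This leaves a question. In which ways can a linear criterion treat taxa unequally and still be consistent?

Our answer has three parts.

- Any positive weights on the taxa can be built into a linear consistent criterion (Theorem 1). Equal weights give $Q$, and $F^v$ is the limit in which $v$ has all the weight.
- For $n\ge12$, every linear consistent criterion comes from real weights on the taxa, apart from terms that vanish on neighbors and apart from the scores of certain heavy pairs (Theorem 2).
- For $n\ge 12$, a linear consistent criterion with optimal safety radius is equivalent to $Q$, or is equivalent, on the pairs avoiding some taxon $v$, to $F^v+\theta Q$ with $0\le\theta\le\frac{n-2}{n-6}$. All these possibilities occur (Theorem 3).

Thus, unless one taxon is made an outgroup, the symmetry of NJ is a consequence of its robustness.

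Several earlier results are close to these. Atteson (1999) proved that NJ has safety radius $1/2$ and that no method does better; see also Mihaescu et al. (2009). Gronau and Moran (2007) obtained the same radius for methods based on the Farris transform. Pardi et al. (2010) obtained it for balanced minimum evolution, and Pardi (2010) announced that this is the only linear principle for scoring *whole trees* with optimal radius. Theorem 3 is in the same spirit, but concerns the scoring of pairs, where uniqueness fails in one specific way. The interpretation of $Q$ through total distance to the taxa is due to Mirkin (1996) and Gascuel (1997b). Our proof of Theorem 1 adapts Bryant's consistency proof, which rests on the same quantity.

Section 2 sets up notation and introduces the weighted criteria. Section 3 proves that weights always exist, and Section 4 adds robustness. We finish with some consequences and with the cases that are left open.

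## 2 Definitions and notation

### 2.1 Trees, splits and criteria

Let $X$ be a set of $n\ge4$ taxa. A *tree* has leaf set $X$, positive edge lengths and no vertex of degree two. Its path lengths give an *additive distance* $d$, which we extend to all vertices. Two taxa are *neighbors* if they are adjacent to the same vertex. A *caterpillar* is a binary tree with exactly two pairs of neighbors. We write $xy$ for $\{x,y\}$, $A+z$ for $A\cup\{z\}$ and $A-z$ for $A\setminus\{z\}$.

A *dissimilarity* is a symmetric real function on $X\times X$ with zero diagonal. For $A\subseteq X$, let $\sigma_A=\sigma_{X-A}$ be the dissimilarity equal to 1 on pairs separated by $A$ and 0 elsewhere. The splits $\sigma_x=\sigma_{\{x\}}$ are called *trivial*. An additive distance is the sum of the splits of its tree, weighted by edge length.

For a linear function $f$ of dissimilarities we abbreviate $f(\sigma_A)$ to $f(A)$. Comparing entries gives $\sigma_A=\sum_{q\subseteq A}\sigma_q-(|A|-2)\sum_{x\in A}\sigma_x$, where $q$ runs over pairs. Hence, if $f$ vanishes on the trivial splits,

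$$f(A)=\sum_{q\subseteq A}f(q),\tag{1}$$

and for distinct $u,v\notin A$,

$$f(uv)=f(A+u+v)-f(A+u)-f(A+v)+f(A).\tag{2}$$

A *linear criterion* assigns to each pair $p$ a linear function $s_p$ of $\delta$, its *score*, and *selects* the pairs of maximum score. When a criterion is stated as a quantity to be minimized, like $Q$, the score is its negative. The criterion is *consistent* if, on every additive distance, all selected pairs are neighbors. Two criteria are *equivalent* if one is obtained from the other by multiplying all scores by a positive constant and adding a common linear function.

### 2.2 Weighted criteria

Given weights $w\in\mathbb R^X$, put $w(A)=\sum_{x\in A}w_x$ and $W=w(X)$. For a vertex $u$ of a tree, let

$$R(u)=\sum_{z\in X}w_z\,d(u,z).$$

Let $L$ be a linear function. We call the pair $xy$ *regular* (for $w$ and $L$) if

$$s_{xy}(\delta)=L(\delta)+\frac{w_x+w_y}{2}\,\delta_{xy}+\frac12\sum_{z\ne x,y}\Big(w_z(\delta_{xz}+\delta_{yz}-\delta_{xy})+m_{xy;z}(\delta_{xz}-\delta_{yz})\Big)\tag{3}$$

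for some numbers $m_{xy;z}$ with $\sum_z m_{xy;z}=w_x-w_y$. Note that $m_{yx;z}=-m_{xy;z}$.

**Lemma 1** *The pair $xy$ is regular if and only if $s_{xy}(B)=L(B)+w(B)$ for $B=\{x\}$, for $B=\{y\}$, and for all $B\subseteq X-xy$. In that case $s_{xy}(d)=L(d)+R(u)$ whenever $x$ and $y$ are both adjacent to $u$.*

*Proof.* Substitution shows that (3) takes these values.

For the converse, the splits span all dissimilarities, since $\frac12(\sigma_i+\sigma_j-\sigma_{ij})$ is the indicator of the pair $ij$. Applying this with $x$ and $y$ merged, the $\sigma_B$ with $B\subseteq X-xy$ span all $\delta$ with $\delta_{xy}=0$ and $\delta_{xz}=\delta_{yz}$ for all $z$. Together with $\sigma_x$ and $\sigma_y$, they span all $\delta$ for which $\delta_{xz}-\delta_{yz}$ is independent of $z\neq x,y$. A linear function vanishing on this space has the form $\sum_z m_z(\delta_{xz}-\delta_{yz})$ with $\sum_z m_z=0$, and can be absorbed into (3).

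For the last statement, note that $R(u)$ is the sum over all edges of the length of the edge times the weight of its side away from $u$. □

For positive weights, take $L=0$ and $m_{xy;z}=(w_x-w_y)w_z/(W-w_x-w_y)$. With $r_x=\sum_z w_z\delta_{xz}$, the quantity $-2s_{xy}$ then simplifies to

$$Q^w_\delta(x,y)=\frac{(W-2w_x)(W-2w_y)\,\delta_{xy}-(W-2w_y)\,r_x-(W-2w_x)\,r_y}{W-w_x-w_y}.\tag{4}$$

Unit weights give $(n-2)Q$. If $w$ is the indicator of $v$, then (4) equals $F^v$ on the pairs avoiding $v$.

### 2.3 Consistency of the weighted criteria

For a regular pair $xy$, and a set $A$ with $x\in A$, $y\notin A$ and $2\le|A|\le n-2$, put

$$h(A)=w_x-\frac W2-\sum_{z\in A-x}m_{xy;z},\qquad t(A)=\frac W2-w(A).$$

**Theorem 1**

*(a) For all positive weights, the criterion $Q^w$ is consistent.*

*(b) Suppose that the weights are non-negative and that every pair is regular. The criterion is consistent if and only if, for every pair $xy$ and all sets $A,A'$ as above,*

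$$h(A)<|t(A)|,\qquad\text{and}\qquad \frac{h(A)}{|t(A)|}+\frac{h(A')}{|t(A')|}<0\ \text{ when } A\subset A',\ t(A)>0>t(A').$$

*Proof.* We may take $L=0$. With non-negative weights, $R$ is convex along paths. Its maximum $R^*$ over the internal vertices is therefore attained at a vertex incident with at most one internal edge. Such a vertex is adjacent to two leaves, so $R^*$ is the largest score of a pair of neighbors. Consistency means that all other pairs score less than $R^*$.

(a) Let $u_z$ be the vertex at which the path from $z$ meets the path from $x$ to $y$, and let $\pi_z=w_z/(W-w_x-w_y)$. With sums over $z,k\ne x,y$, formula (3) gives

$$\begin{aligned}s_{xy}(d)&=\sum_k w_k\,d(k,u_k)+\sum_z\pi_z\big(w_x\,d(x,u_z)+w_y\,d(y,u_z)\big)\\&=\sum_z\pi_zR(u_z)-\sum_{z,k}\pi_zw_k\,d(u_z,u_k).\end{aligned}$$

The $\pi_z$ sum to one, and the last sum is positive if $x,y$ are not neighbors. In that case $s_{xy}(d)<R^*$.

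(b) Let $x,y$ be adjacent to distinct vertices $u,u'$. Let $A_1\subset\dots\subset A_k$ be the sides containing $x$ of the edges between $u$ and $u'$, and let $\ell_i$ be the lengths of these edges. By (3), $s_{xy}(A_i)=h(A_i)+W/2$. Every other edge contributes equally to $s_{xy}(d)$, $R(u)$ and $R(u')$. So $s_{xy}(d)<\max\{R(u),R(u')\}$ exactly when

$$\sum_i\ell_ih(A_i)<\Big|\sum_i\ell_it(A_i)\Big|.\tag{5}$$

The validity of (5) for all chains and lengths is sufficient for consistency. It is also necessary, because $R^*=\max\{R(u),R(u')\}$ in the tree with no other internal edges.

Passing to subchains, we may ask for (5) at all non-zero $\ell\ge0$. The hyperplane $\sum\ell_it(A_i)=0$ cuts this orthant into two cones, on each of which (5) is linear. It is enough to check the extreme rays. These either have one non-zero coordinate, or lie on the hyperplane and have two, with $t$ of opposite signs. They give the stated inequalities. □

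So, for fixed positive weights, each vector $m_{xy}$ ranges independently over a non-empty open polyhedron of dimension $n-3$. By Lemma 1, the choice has no effect on which pairs are selected from additive data.

## 3 Existence of the weights

We keep the labels that Bryant (2005) gives to his conditions.

**(Q1)** The criterion is consistent.

**(Q2)** The criterion is permutation equivariant: relabeling the taxa relabels the scores accordingly.

**(Q3)** The criterion is linear.

We do not assume (Q2). Call a triple $T\subset X$ *light* if $w(T)<w(X-T)$.

**Theorem 2** *Let $n\ge12$ and consider any criterion satisfying (Q1) and (Q3). There are weights $w\in\mathbb R^X$ and a linear function $L$ such that*

*(i) all triples in some set $Y$ of at least $n-6$ taxa are light;*

*(ii) every pair that lies in at least three light triples is regular.*

*In particular, all pairs in $Y$ are regular. If $n\ge16$, then $w$ and $L$ are unique.*

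The proof has four steps. We first remove the effect of external edges. We then use trees with two internal edges to force equalities between scores. These equalities define the weights on a large set $Y$, and an exchange argument carries the conclusion to the remaining pairs.

Choose a positive combination $d^\circ$ of the trivial splits so generic that two scores agreeing at $d^\circ$ agree on every trivial split. Let $G$ be the set of pairs selected at $d^\circ$. Subtracting one of their scores from all scores, we may assume that $G$ is the set of pairs whose scores vanish on the trivial splits.

For any $\delta$ and all large $K$, the pairs selected at $\delta+Kd^\circ$ are the pairs of $G$ with largest score at $\delta$. Hence the criterion remains consistent if only pairs in $G$ are allowed to compete. For the rest of this proof, "selected" refers to this restricted criterion.

For $2\le|A|\le n-2$, let $S(A)$ be the set of pairs selected at $\sigma_A$, and let $\Phi(A)$ be their score. Applying (Q1) to a tree with one internal edge shows that no pair in $S(A)$ is separated by $A$. We say that $A$ *wins* if all pairs in $A$ belong to $S(A)$.

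**Claim 1** *Let $A,B$ be disjoint sets of size at least two, and let $0\le\tau\le1$. At $\tau\sigma_A+(1-\tau)\sigma_B$, either all pairs in $A$ are selected or all pairs in $B$ are selected. Consequently:*

*(a) at least one of $A$ and $X-A$ wins;*

*(b) if two or more taxa lie outside $A\cup B$, then at least one of $A$ and $B$ wins.*

Suppose that neither $p\subseteq A$ nor $q\subseteq B$ is selected. There is a caterpillar with neighbors $p$ and $q$ that has $\sigma_A$ and $\sigma_B$ among its splits. The given dissimilarity is a limit of additive distances on this caterpillar. At each of these, $p$ or $q$ is selected, so the same holds in the limit. This contradiction proves the first statement, and $B=X-A$ gives (a).

If neither $A$ nor $B$ wins, then both complements win, so any pair outside $A\cup B$ lies in $S(A)\cap S(B)$. The set selected at $\tau=1/2$ is then exactly $S(A)\cap S(B)$. It contains all pairs in $A$ or all pairs in $B$, a contradiction. ∘

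Call a triple $T$ *flat* if its three pairs lie in $G$ and have equal scores at $\sigma_q$, for every pair $q$ disjoint from $T$.

**Claim 2** *Let $T$ be a triple. If there are three taxa $i,j,k\notin T$ such that none of $ij,ik,jk$ is in $S(T)$, then $T$ is flat.*

By Claim 1(a), $T$ wins, so its pairs lie in $G$. Let $D$ be the difference between the scores of two of them.

Let $B\subseteq X-T$ contain one of $ij,ik,jk$. For $\tau$ near 1, that pair is not selected at $\tau\sigma_T+(1-\tau)\sigma_B$. By Claim 1, all pairs in $T$ are selected there. So $D$ vanishes on an interval of values of $\tau$, and $D(B)=0$.

In particular $D(ij)=D(ik)=D(jk)=0$. Any other pair $q\subseteq X-T$ is disjoint from one of these three pairs. Taking that pair as $A$ in (2) gives $D(q)=0$. ∘

**Claim 3** *There is a set $Y$ of at least $n-6$ taxa such that every triple $T\subset Y$ wins, and no pair in $Y-T$ belongs to $S(T)$. All triples in $Y$ are flat.*

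As $n\ge12$, Claim 1(b) shows that any two sets of size between 2 and 5 that fail to win must intersect. Deleting one such set, if there is one, leaves a set $Y_0$ of at least $n-5\ge7$ taxa in which all subsets of these sizes win.

Let $T$ be a triple and $uv$ a pair in $Y_0$, disjoint from each other. The pairs in $T$ have equal scores at each of the sets $T$, $T+u$, $T+v$ and $T+u+v$. By (2), they have equal scores at $uv$. Any two pairs in a set are linked by a chain of triples in that set. So, for each pair $q\subset Y_0$, the score $s_p(q)$ has a common value $M(q)$ for all $p\subset Y_0-q$.

For $A\subset Y_0$ with $2\le|A|\le4$, put

$$\gamma(A)=\Phi(A)-\sum_{q\subseteq A}M(q).$$

By (1), $\gamma(A)$ is the amount by which the pairs in $Y_0-A$ fall short of the top score at $\sigma_A$. Thus $\gamma(A)\ge0$.

Let $|A|\in\{2,3\}$, $z\in Y_0-A$ and $p\subseteq A$. Both $A$ and $A+z$ win, so (1) gives

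$$\gamma(A+z)-\gamma(A)=\sum_{u\in A}\big(s_p(uz)-M(uz)\big)=\sum_{u\in p}\big(s_p(uz)-M(uz)\big).$$

The right side depends only on $p$ and $z$. Taking $|A|=3$ shows that it does not depend on $p$ either. Call it $\kappa_z$. Choose $z_0\in Y_0$ minimizing $\kappa_z$, and let $Y=Y_0-z_0$.

Suppose that $\gamma(T)=0$ for some triple $T=\{x,y,z\}\subset Y$. Then

$$0\le\gamma(T+z_0)=\kappa_{z_0}\le\kappa_z=-\gamma(xy)\le0.$$

So $\gamma(xy)=0$, and likewise $\gamma(xz)=\gamma(yz)=0$. This gives $\Phi(T)=\Phi(xy)+\Phi(xz)+\Phi(yz)$. On the other hand, the splits $\sigma_{xz}$ and $\sigma_{yz}$ separate $x$ from $y$, so

$$\Phi(T)=s_{xy}(xy)+s_{xy}(xz)+s_{xy}(yz)<\Phi(xy)+\Phi(xz)+\Phi(yz).$$

Hence $\gamma(T)>0$ for every triple in $Y$. Since $|Y-T|\ge3$, Claim 2 shows that $T$ is flat. ∘

We can now define the weights. For *any* pair $q\subset X$, flatness shows that $s_p(q)$ has a common value $M(q)$ for all $p\subset Y-q$. Set

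$$w_z=\frac12\sum_{q\ni z}M(q),\qquad L(\delta)=-\frac12\sum_qM(q)\,\delta_q .$$

Then $L(B)+w(B)=\sum_{q\subseteq B}M(q)$ for every set $B$. By (1) and Lemma 1, a pair $p$ is regular exactly when $p\in G$ and $s_p(q)=M(q)$ for all pairs $q$ disjoint from $p$. In particular, all pairs in $Y$ are regular.

If $p\subset T$ and $p'\subseteq X-T$ are regular, then

$$s_p(T)-s_{p'}(T)=w(X-T)-w(T).\tag{6}$$

So Claim 3 says that all triples in $Y$ are light. This proves (i).

**Claim 4** *A pair is regular if it lies in three light triples, each of which contains a regular pair. Moreover, every light triple contains a regular pair.*

Let $T$ be a light triple containing a regular pair. By (6), no pair in $Y-T$ belongs to $S(T)$, so $T$ is flat by Claim 2. Thus each $p\subset T$ lies in $G$ and has $s_p(q)=M(q)$ for all $q$ disjoint from $T$. If $p$ lies in three such triples, then every pair $q$ disjoint from $p$ is disjoint from one of them. This proves the first statement.

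Among the sets of six taxa with all pairs regular and all triples light, choose $Z$ of least weight. Suppose that $w_u<w_y$ for some $u\notin Z$ and $y\in Z$. All triples in $Z-y+u$ are light. For $y'\in Z-y$, the pair $uy'$ lies in four light triples $\{u,y',y''\}$ with $y'y''$ regular, so $uy'$ is regular. This contradicts the choice of $Z$. Hence no taxon outside $Z$ weighs less than a taxon in $Z$.

We prove the second statement for a light triple $T$ by induction on $|T-Z|$. It is clear when $|T-Z|\le1$. Otherwise take $x\in T-Z$. Replacing $x$ by any of the at least three taxa in $Z-T$ gives a light triple, which contains a regular pair by induction. So the pair $T-x$ is regular. ∘

Claim 4 gives (ii). Finally, if $n\ge16$, the sets $Y$ belonging to two solutions share four taxa. Every set $B$ with $|B|\le2$ misses some pair among these four, so the two solutions have the same value of $L(B)+w(B)$. They therefore have the same value of $L(\sigma_i+\sigma_j-\sigma_{ij})$ for all $i,j$. This determines $L$, and then $w$. □

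The exceptional pairs in Theorem 2 arise only when a few taxa play the part of an outgroup.

**Corollary 1** *Let $n\ge12$, assume (Q1) and (Q3), and let $w$ and $L$ be as constructed above.*

*(a) If $w\ge0$, then every pair that is not regular has $w_x+w_y\ge\frac{n-6}{n-5}\cdot\frac W2$.*

*(b) Suppose that, on every tree whose only internal edge cuts off three taxa, all selected pairs lie among those three. Then every pair is regular. On any additive distance, the criterion selects exactly those pairs of neighbors for which $R$ is largest at their common vertex.*

*Proof.* (a) At least $n-4$ other taxa $z$ have $w_z\ge W/2-w_x-w_y$. Their total weight is at most $W-w_x-w_y$.

(b) By Claim 2 every triple is flat, so all pairs lie in $G$ and $s_p(q)=M(q)$ for all disjoint $p,q$. Now apply Lemma 1 and (Q1). □

## 4 Uniqueness of the robust criteria

We now add the condition that the criterion has safety radius $1/2$.

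**(Q4)** If $d$ is the additive distance of a binary tree whose shortest edge has length $\varepsilon$, and $\|\delta-d\|_\infty<\varepsilon/2$, then all pairs selected at $\delta$ are neighbors in that tree.

Any agglomerative method with safety radius $1/2$ must satisfy (Q4) at its first step. Atteson (1999) proved that NJ returns the correct tree under the hypothesis of (Q4), so $Q$ satisfies it.

**Theorem 3** *Let $n\ge12$. A criterion satisfying (Q1), (Q3) and (Q4) is of one of two kinds.*

*(i) It is equivalent to $Q$.*

*(ii) There are a taxon $v$ and a number $0\le\theta\le\frac{n-2}{n-6}$ such that its restriction to the pairs avoiding $v$ is equivalent to $F^v+\theta Q$.*

*Conversely, for every such $v$ and $\theta$, the restriction in (ii) extends to a criterion satisfying (Q1), (Q3) and (Q4).*

Take $w$, $L$, $Y$ and $G$ from the proof of Theorem 2, and subtract $L$ from all scores. Now $G$ consists of the pairs whose score at $\sigma_k$ is $w_k$ for every taxon $k$. "Selected" again refers to the full criterion.

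The idea is to examine the point halfway between two trees that differ in one edge, where (Q4) leaves no slack. For distinct taxa $x,y,z$, call $(x;y,z)$ *tight* if $D=s_{xy}-s_{xz}$ has the following properties, where $k,l$ range over $X-\{x,y,z\}$:

- (T1) $D$ vanishes on all trivial splits;
- (T2) $D$ does not involve $\delta_{yz}$, $\delta_{xk}$ or $\delta_{kl}$;
- (T3) the coefficient of $\delta_{yk}$ in $D$ is non-negative.

Let $T=\{x,y,z\}$ and let $p$ be a pair disjoint from $T$. Let $d_0$ be any combination, with all coefficients at least 1, of the trivial splits and the splits of a maximal chain $T=A_1\subset A_2\subset\dots\subset X-p$. We call

$$\delta^*=d_0+\tfrac12(\sigma_{xy}+\sigma_{xz})$$

a *midpoint* for $(x;y,z)$ and $p$.

**Claim 5** *If $p$ is not selected at some midpoint, then $(x;y,z)$ is tight. This happens if $p\notin G$, or if $s_p(A)<s_{p'}(A)$ for some pair $p'$ and some set $A$ with $T\subseteq A\subseteq X-p$.*

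The distance $d_y=d_0+\sigma_{xy}$ comes from a caterpillar with neighbors $xy$ and $p$ and shortest edge 1. By (Q4) and continuity, $xy$ or $p$ is selected at every $\delta$ with $\|\delta-d_y\|_\infty\le1/2$. If $\delta$ is also close to $\delta^*$, then $p$ is not selected, so $D(\delta)\ge0$. In the same way, $D(\delta)\le0$ for $\delta$ close to $\delta^*$ and within $1/2$ of $d_z=d_0+\sigma_{xz}$.

The difference $\delta^*-d_y=d_z-\delta^*$ equals $1/2$ on the pairs $xy$ and $zk$, equals $-1/2$ on $xz$ and $yk$, and is zero elsewhere. So $D(\delta^*)=0$. A small change in any of the remaining entries keeps us within $1/2$ of both trees, giving (T2). A small increase in the entry $yk$ keeps us within $1/2$ of $d_y$, giving (T3). A small increase in the coefficient of a trivial split in $d_0$ gives another midpoint at which $p$ is not selected, and (T1) follows.

For the last statement, add a large multiple of $d^\circ$ to $d_0$, or choose a chain through $A$ and give $\sigma_A$ a large coefficient. ∘

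**Claim 6** *All weights are non-negative, and $W>0$. The taxa in $Y$ have a common weight $c$, and for all $x,y\in Y$,*

$$2s_{xy}(\delta)=\sum_{k\ne x,y}w_k(\delta_{xk}+\delta_{yk})-(W-4c)\,\delta_{xy}.\tag{7}$$

Let $T=\{x,y,z\}\subset Y$. Since $T$ is light, (6) and Claim 5 apply with any $p\subset Y-T$. So all orderings of $T$ are tight.

The coefficient of $\delta_{xk}$ in (3) is $(w_k+m_{xy;k})/2$. Thus (T2) gives $m_{xy;k}=m_{xz;k}$ for $k\notin T$, and similarly with $x,y,z$ permuted. Omitting the index $k$,

$$m_{xy}=m_{xz}=-m_{zx}=-m_{zy}=m_{yz}=m_{yx}=-m_{xy}.$$

Since $z$ can be chosen to avoid any given $k$, all the $m_{xy;k}$ vanish. Their sum is $w_x-w_y$, so $w$ is constant on $Y$, and (3) becomes (7). It follows that

$$2(s_{xy}-s_{xz})=\sum_{k\notin T}w_k\,(\delta_{xz}+\delta_{yk}-\delta_{xy}-\delta_{zk}).\tag{8}$$

By (T3), $w_k\ge0$ for $k\notin T$, and every taxon lies outside some triple of $Y$. As a light triple exists, $W>0$. ∘

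Let $U\supseteq Y$ be a maximal set of taxa of weight $c$ in which all pairs satisfy (7). These pairs are regular.

**Claim 7** *If $x\notin U$, then $w_x+2c\ge W/2$. If also $w_x\ne c$, then for each $y\in U$ there are at most two $z\in U-y$ for which $(y;x,z)$ is tight.*

Suppose that $y\in U$ and that $(y;x,z)$ is tight for three taxa $z\in U-y$. Given $k,l\ne x,y$, one of the three differs from both $k$ and $l$. Comparing $s_{xy}$ with $s_{yz}$ by (T2) and (7), the function $2s_{xy}$ has coefficient $w_k$ on $\delta_{yk}$ and coefficient 0 on $\delta_{kl}$. For each of the three taxa $z$, it also has coefficient $w_x$ on $\delta_{xz}$.

By (T1), $s_{xy}(\sigma_k)=w_k$ for all $k\in X$. For $k\ne x,y$, this makes the coefficient of $\delta_{xk}$ in $2s_{xy}$ equal to $w_k$. Taking $k=z$ gives $w_x=c$. Taking $k=y$ then shows that the coefficient of $\delta_{xy}$ is $-(W-4c)$. So $w_x=c$ and the pair $xy$ satisfies (7). This proves the second statement.

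By the maximality of $U$, our supposition fails for some $y\in U$. So some $(y;x,z)$ with $y,z\in U$ is not tight. Put $T=\{x,y,z\}$ and take $p\subset U-T$. Claim 5 gives $s_{yz}(T)\le s_p(T)$, and (6) gives $w(T)\ge W/2$. ∘

**Claim 8** *At most one taxon lies outside $U$.*

Suppose that $a$ and $b$ lie outside $U$. Adding two taxa of $U$ to each gives disjoint triples, both of weight at least $W/2$. All other taxa then have weight zero. Since $|U|\ge6$, we get $c=0$ and $w_a=w_b=W/2$. By Claim 7, no third taxon lies outside $U$, so $|U|\ge10$.

Scale so that $W=2$, and subtract $\delta_{ab}$ from all scores. The scores of pairs in $G$ now vanish on the trivial splits. For $y,z\in U$ we have

$$s_{yz}(\delta)=\tfrac12(\delta_{ya}+\delta_{yb}+\delta_{za}+\delta_{zb})-\delta_{yz}-\delta_{ab}.$$

This is zero on every split that separates $a$ from $b$ but not $y$ from $z$. Also $s_{yz}(ay)=-1$ and $s_{yz}(yz)=2$.

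Fix $u\in U$ and let $p=bu$. Let $B=p\cup C$, where $C\subseteq U-u$ and $1\le|C|\le3$. As $|U-B|\ge6$, Claim 7 provides $y,z\in U-B$ such that $(y;a,z)$ is not tight. By Claim 5 with $A=X-B$, we have $p\in G$, and no pair scores more than $p$ at $\sigma_B$. One of $B$ and $X-B$ wins, and each contains a pair from $U$, which scores zero. Hence $s_p(B)=0$.

By (1), $s_p(p\cup C)$ is a polynomial of degree at most two in the indicator vector of $C\subseteq U-u$. Its quadratic coefficients are the numbers $s_p(yz)$. It vanishes for $1\le|C|\le3$. Its alternating sum over the subsets of a triple is zero, so it vanishes at $C=\emptyset$ too. Therefore all its coefficients vanish. That is, $s_p(p\cup C)=0$ for every $C\subseteq U-u$, and $s_p(yz)=0$ for all $y,z\in U-u$.

Now take any $y,z\in U-u$ and a midpoint $\delta^*=d_0+\frac12(\sigma_{ay}+\sigma_{yz})$ for $(y;a,z)$ and $p$. The split $\sigma_{ay}$ and all non-trivial splits in $d_0$ have the form $\sigma_{p\cup C}$. So $s_p(\delta^*)=0$, whereas $s_{yz}(\delta^*)=\frac12(-1+2)>0$. By Claim 5, $(y;a,z)$ is tight for all such $y$ and $z$, contradicting Claim 7. ∘

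If $U=X$, then $c>0$ and (7) reads $-2s_{xy}=c(n-2)Q_\delta(x,y)$. This is case (i).

Otherwise $U=X-v$ for some $v$. Put $\alpha=w_v-c$, so that $W=\alpha+nc$. For $x,y\ne v$, formula (7) reads

$$-2s_{xy}=\alpha F^v_\delta(x,y)+c(n-2)\,Q_\delta(x,y).$$

Claim 7 gives $\alpha\ge(n-6)c$, and then $W>0$ gives $\alpha>0$. This is case (ii), with $\theta=c(n-2)/\alpha$.

It remains to prove the converse. Let $c\ge0$ and $\alpha>0$ with $\alpha\ge(n-6)c$. Give $v$ weight $\alpha+c$ and all other taxa weight $c$. Score the pairs avoiding $v$ by (7), and give each pair containing $v$ the mean of these scores. Note that a pair avoiding $v$ scores $c$ on any split that separates it.

**Claim 9** *Let $x,y\ne v$ be taxa that are not neighbors in a tree with additive distance $d$. Then some pair avoiding $v$ scores strictly more than $xy$ at $d$. If the tree is binary with shortest edge $\varepsilon$, the same holds at every $\delta$ with $\|\delta-d\|_\infty<\varepsilon/2$.*

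The vertices adjacent to $x$ and to $y$ are distinct. Exchanging $x$ and $y$ if necessary, assume that the path from $v$ does not first meet the path from $x$ to $y$ at the vertex $u$ adjacent to $y$. Let $B$ be the taxon set of a subtree hanging off the latter path at $u$. Then $v\notin B$, so $|B|\le n-3$.

Suppose first that $B=\{y'\}$. As in (8),

$$2(s_{yy'}-s_{xy})=\sum_{k\ne x,y,y'}w_k\,(\delta_{xy}+\delta_{y'k}-\delta_{yy'}-\delta_{xk}).$$

At $d$, each bracket is twice the distance from $u$ to the path between $x$ and $k$. This is non-negative, and is positive for $k=v$. In a binary tree each bracket is at least $2\varepsilon$ at $d$, and so remains positive at $\delta$.

Suppose now that $|B|\ge2$, and choose neighbors $i,j\in B$. We evaluate $s_{ij}-s_{xy}$ on each split of the tree.

- An edge separating $ij$ from $xy$ cuts off a set $C\subseteq B$. The value is $W-2c|C|\ge\alpha-(n-6)c\ge0$. For $C=ij$, which occurs if the tree is binary, the value is $W-4c$.
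- For an internal edge between $x$ and $y$, the value is $w(A)-c\ge0$, where $A$ is the side containing $x$. For the edge incident with $u$ we have $v\in A$, so the value is at least $\alpha+c\ge\frac12(W-4c)>0$.
- For all other edges the value is zero.

Hence $s_{ij}(d)>s_{xy}(d)$, and in a binary tree the gap is at least $\frac32(W-4c)\varepsilon$. By (7),

$$s_{ij}-s_{xy}=\frac12\sum_{k\ne i,j,x,y}w_k\,(\delta_{ik}+\delta_{jk}-\delta_{xk}-\delta_{yk}+\delta_{xy}-\delta_{ij}).$$

The absolute values of the coefficients sum to $3(W-4c)$. Errors smaller than $\varepsilon/2$ therefore cannot close the gap. ∘

By Claim 9, in the setting of (Q1) or (Q4), any selected pair avoiding $v$ is a pair of neighbors. A pair containing $v$ is selected only if all pairs avoiding $v$ are selected. In that case all taxa other than $v$ are neighbors, so the tree is a star and every pair is a pair of neighbors. Thus (Q1) and (Q4) hold. □

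For robust criteria, equivariance under a single permutation can now replace (Q2).

**Corollary 2** *Let $n\ge12$. If a criterion satisfies (Q1), (Q3) and (Q4), and is equivariant under one permutation of $X$ that has no fixed point, then it is equivalent to $Q$.*

*Proof.* Otherwise case (ii) holds for some $v$, and also for its image $v'\ne v$. Take disjoint pairs $xy$ and $x'y'$ avoiding $v$ and $v'$. Consider the coefficient of $\delta_{xk}$ in $s_{xy}-s_{x'y'}$, as $k$ ranges over the remaining taxa. By (ii), it has a strict maximum at $k=v$, and also at $k=v'$. This is impossible. □

## 5 Discussion

Once fixed, information such as cluster sizes or prior variances turns a selection rule into a criterion that need not be equivariant. Our results describe what a linear rule can do with that information, and at what cost.

Consistency allows one weight per object, and cluster sizes are a natural choice. Start with unit weights and select by (4). When $x$ and $y$ are amalgamated, give the new object weight $w_x+w_y$, and let its distance to $z$ be $(w_x\delta_{xz}+w_y\delta_{yz})/(w_x+w_y)$. This reduction preserves additivity when $x,y$ are neighbors in a binary tree, so the method recovers binary trees from their additive distances by Theorem 1. It is equivariant in the original taxa, and its first choice is that of NJ.

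The reduction also leaves $W$ unchanged, as well as $r_z$ for every other object $z$. So, in contrast to NJ, a pair keeps the same score for as long as both its members exist, and a priority queue runs the method in $O(n^2\log n)$ time. Quadratic-time methods were already known (Gronau and Moran, 2007; Elias and Lagergren, 2009). The point here is that the scores never need revising.

The cost is robustness. In $Q^w$, the distances $\delta_{xk}$ and $\delta_{yk}$ enter the score of $xy$ with different coefficients whenever $w_x\ne w_y$. In both cases of Theorem 3 they enter equally, after removal of the common term, for all pairs avoiding one taxon. So for $n\ge12$, the criterion $Q^w$ violates (Q4) unless all but at most one of the weights are equal. This gives a worst-case reason for the practice, in UNJ and BioNJ, of weighting the reduction but not the selection. It does not show that weighting is unhelpful under random errors.

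Some cases remain open. Theorem 1(b) gives the exact conditions for consistency when the weights are non-negative and all pairs are regular. We have not determined which vectors with negative entries can arise in Theorem 2. Nor have we described all admissible scores for its exceptional pairs, or for the pairs containing the outgroup in Theorem 3. The bound $n\ge12$ comes from the counting in Claim 3, and we do not know the least value for which the two theorems hold.
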